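# Efficiency Limits of Subgroup Weighting for Stochastic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

In data from a contextual bandit, the variance of a doubly robust score changes over time, and it changes differently for different contexts. Subgroup weighting responds by partitioning the contexts into $G$ subgroups and giving each its own evaluation weights. It interpolates between non-contextual and fully contextual weighting, but it has not been known how large $G$ must be to obtain most of the variance reduction.

We determine the worst-case efficiency of the best partition, relative to fully contextual weights. For experiments with $B$ batches it equals $1-G^{-2/B}$, up to a factor that tends to one as $\log G/\log B$ grows. When score variances increase over $T$ rounds and stay below $t^\alpha$, it is $T^{-\alpha/(G+\alpha)+o(1)}$ for fixed $G$ and of order $\log G/\log T$ for larger $G$. No polynomial number of subgroups is fully efficient. Averaging over several partitions changes the answer: full efficiency is then reached at a sharp threshold of $\alpha\log T$ subgroups per partition, and we find the exact efficiency curve below it.

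**Key words:** contextual bandits, policy evaluation, subgroup weighting, relative efficiency, quantization

## 1. Introduction

A bandit that recommends treatments may stop prescribing a drug to some patients after a week and to others after a year. An analyst who later evaluates the drug should rely on the first week for the former patients and on the whole year for the latter. No single weighting of the time periods serves both.

The manuscript *Retrospective Inference for Stochastic Contextual Bandits* (hereafter RISCB) addresses this problem with *subgroup weighting*. It splits the covariate space into $G$ subgroups and weights the time periods separately within each. RISCB shows that subgroups can always match non-contextual weights asymptotically, and it takes $G$ as an input. We ask how many subgroups are needed to come close to the variance of fully contextual weights.

Experience with stratification suggests a small number, since five strata typically remove about 90% of the bias due to a covariate (Cochran 1968). Two features make the present problem harder. First, contexts in a subgroup must agree on an entire time path of variances. Second, errors are asymmetric. Ignoring an informative period only wastes that period, whereas weighting an uninformative one can increase the variance without bound.

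We give three answers.

1. For arbitrary batched experiments, the worst-case efficiency obeys the asymptotically exact law $1-G^{-2/B}$.
2. If overlap only deteriorates and a polynomial exploration floor is imposed, a single partition still needs polynomially many subgroups to retain a constant fraction of the efficiency.
3. In that same setting, an average of subgroup weighting estimators is fully efficient with $\alpha\log T$ subgroups in each, and the constant $\alpha$ cannot be lowered.

Section 2 defines efficiency. Section 3 recasts it as a quantization problem and introduces the averaged estimator. Section 4 states the results, Section 5 evaluates them numerically, and Section 6 concludes. Complete proofs are in the Appendix.

### 1.1. Related Literature

Evaluation weights for adaptive experiments were developed by Hadad et al. (2021). Zhan et al. (2021) study the two extreme cases of our question, namely one weight sequence for all contexts and one for each context. For fixed logging policies, these extremes correspond to the weighted and balanced estimators of Agarwal et al. (2017), the latter going back to Veach and Guibas (1995). Kallus et al. (2021) derive the efficiency bound, and Huh and Seo (2026) optimize the weights of inverse propensity estimators. Lee et al. (2026) limit the number of labels in a data release, but their concern is identification. To our knowledge, none of this work quantifies what is possible between the two extremes.

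The closest mathematical results concern channel quantization. Kartowsky and Tal (2019) show that merging the outputs of a channel with $B$ inputs into $G$ classes loses mutual information of order $G^{-2/(B-1)}$ in the worst case, for fixed $B$. Our loss function is different. We also allow $B$ to grow and obtain the leading constant of the efficiency.

Our proofs borrow several ideas. The hard batched design rests on the stability of the Lévy distribution, in a form discussed by Pillai and Meng (2016). The matching construction uses random coding (Shannon 1959) and the count distribution of Krichevsky and Trofimov (1981), although we have not seen its key identity, Lemma 2, elsewhere. Geometric grids for decreasing densities are due to Birgé (1987). For averages, we adapt random grids from multishift coupling (Wilson 2000) and an envelope bound from channel simulation (Cubitt et al. 2011).

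## 2. Problem Formulation

We use the model of RISCB. Contexts $X_1,\dots,X_T$ are iid with law $P$. Given the history $H_{t-1}$, an agent draws the arm $W_t$ with probabilities $e_t(X_t,\cdot)$ and observes a reward $Y_t$. A target policy $\pi$ has value $Q(x)$ at context $x$ and average value $Q$. With a regression adjustment $\widehat\mu_t$ fitted on $H_{t-1}$, the score

$$\widehat\Gamma_t=\sum_w\pi(X_t,w)\Big(\widehat\mu_t(X_t,w)+\frac{\mathbf 1[W_t=w]}{e_t(X_t,w)}\big(Y_t-\widehat\mu_t(X_t,w)\big)\Big)$$

has conditional mean $Q(X_t)$. Its *variance path* and *precision* are

$$v_t(x)=\mathbb E\big[\mathrm{Var}(\widehat\Gamma_t\mid H_{t-1},X_t=x)\big],\qquad u_t(x)=1/v_t(x).$$

We call $(P,v)$ a *design*, and choose units so that $1\le v_t(x)<\infty$.

A *weighting* assigns to each context a probability vector $a(x)$ on $\{1,\dots,T\}$. It is fixed before the evaluation sample begins, and we condition on any earlier sample used to learn it. The estimator $\widehat Q=\sum_t a_t(X_t)\widehat\Gamma_t$ is unbiased. Orthogonality of martingale differences gives

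$$\mathrm{Var}(\widehat Q)=V(a)+\sum_t\mathrm{Var}\big(a_t(X)Q(X)\big),\qquad V(a)=\mathbb E\sum_t a_t^2(X)v_t(X).\tag{1}$$

Evaluation weights are designed to reduce $V(a)$, so we take it as our criterion. The other term vanishes when $Q(x)\equiv0$ and is never more than $\|Q\|_\infty^2V(a)$.

Let $S(x)=\sum_tu_t(x)$ and $p_t(x)=u_t(x)/S(x)$. By Cauchy–Schwarz, the fully contextual weighting $a=p$ minimizes $V$. Its value $V^*=\mathbb E[1/S(X)]$ is assumed finite. The *efficiency* of $a$ is $V^*/V(a)$.

**Remark 1.** Up to a common factor, every design arises in a non-adaptive experiment. Take two arms with standard normal rewards, let $\pi$ choose the first arm, and set $\widehat\mu_t=0$ and $e_t(x,1)=u_t(x)/2$. The second term of (1) is then zero. Our impossibility results therefore concern exact variances, and they hold however the partition was learned. Our constructions take the variance paths as known.

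## 3. Subgroup Weighting as Quantization

### 3.1. A Single Partition

A *$G$-subgroup weighting* is one that takes at most $G$ values $a_1,\dots,a_G$. This is the subgroup estimator of RISCB with normalized weights. For a given partition, the best weights are inversely proportional to the subgroup average of $v_t$, as in the `propscore` rule. We optimize over the partition as well.

For probability vectors $a$ and $p$, define

$$D(a,p)=\sum_t\frac{a_t^2}{p_t}=1+\sum_t\frac{(a_t-p_t)^2}{p_t},$$

with $0/0=0$.

**Proposition 1.** *Let $d\widetilde P=dP/(V^*S)$. Every weighting satisfies*

$$V(a)/V^*=\widetilde{\mathbb E}\,D\big(a(X),p(X)\big).\tag{2}$$

*Given $a_1,\dots,a_G$, the best partition has efficiency*

$$\frac1{\widetilde{\mathbb E}\min_gD(a_g,p(X))}\le\widetilde{\mathbb E}\max_g\frac1{D(a_g,p(X))}.\tag{3}$$

*Merging time steps into blocks does not increase $D(a,p)$, and leaves it unchanged if $a$ is proportional to $p$ within each block.*

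*Proof.* Identity (2) follows from $\sum_ta_t^2v_t=D(a,p)/S$. The best partition sends each context to a minimizing $g$, and (3) is Jensen's inequality. The last statement is Cauchy–Schwarz within each block. ∎

Since $0<S\le T$, any law $\widetilde P$ comes from some $P$. We will therefore specify hard designs through $\widetilde P$. The proposition also shows that subgroups should collect contexts whose variance paths have similar shapes, whatever their levels.

### 3.2. Averaged Subgroup Weighting

An *averaged $G$-subgroup weighting* is the mean of finitely many $G$-subgroup weightings. It is related to subgroup weighting as a forest is related to a tree.

Our construction is intended for nonincreasing precisions with $u_t(x)\ge t^{-\alpha}$. Let $U_\tau$ be the uniform distribution on $\{1,\dots,\tau\}$, and put $u_{T+1}=0$. Then

$$u(x)=\sum_{\tau=1}^T\tau\big(u_\tau(x)-u_{\tau+1}(x)\big)U_\tau.\tag{4}$$

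Each path is thus a mixture of paths that end abruptly at some time $\tau$. Each partition in Algorithm 1 groups contexts by a random quantile of this time, and evaluates each subgroup on one short window before it.

---

**Algorithm 1** Averaged Subgroup Weighting

**Input:** precisions $u_t(x)$, floor exponent $\alpha$, number of subgroups $G$, number of partitions $M\ge\log T$, grid rate $\rho\in(0,1]$.

**Output:** an averaged $G$-subgroup weighting.

1. Set $\tau_0=T^{1-\alpha}/\log T$ and $h=\sqrt{(\log T)/M}$. Let $\lambda(x)$ be the probability vector with $\lambda_\tau(x)\propto\tau(u_\tau(x)-u_{\tau+1}(x))\mathbf 1[\tau>\tau_0]$.
2. Draw a stationary renewal process on $\mathbb R$ with gaps distributed as $1/\rho-1+\mathrm{Exp}(1)$. Redraw until it has at least one point in $[1,\log\tau_0]$ and at most $G-1$ points in $(\log\tau_0,\log T]$.
3. Draw $\omega$ uniformly from $(0,1)$, and let $\tau(x)$ be the $\omega$-quantile of $\lambda(x)$. Label $x$ by the last renewal point $s\le\log\tau(x)$.
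4. Give subgroup $s$ the weights $a_t=\mathbb P(\lceil e^{y}\rceil=t)$, where $y$ is uniform on $[s-h,s]$.
5. Perform Steps 2–4 independently $M$ times and average the weightings.

---

## 4. Main Results

We first describe two classes of designs. We then give the efficiency of a single partition in each class, followed by the efficiency of averages.

### 4.1. Assumptions

**Assumption 1 (Batches).** *The time steps are divided into $B\ge2$ given batches, and $v_t(x)$ is constant in $t$ within each batch.*

**Assumption 2 (Deteriorating overlap).** *For a fixed $\alpha\in(0,1)$ and every $x$, the path $v_t(x)$ is nondecreasing in $t$ and satisfies $1\le v_t(x)\le t^\alpha$.*

We impose one assumption at a time. The upper bound in Assumption 2 corresponds to an exploration floor proportional to $t^{-\alpha}$.

Monotonicity is natural for elimination algorithms, and also for Thompson sampling averaged over its prior. Suppose that $K$ arms are exchangeable under the prior. The posterior probability $q_t$ that a given arm is best at $x$ is a martingale with mean $1/K$. Hence $e_t=(1-t^{-\alpha})q_t+t^{-\alpha}/K$ increases in convex order, and the variance surrogate $\mathbb E[1/(Ke_t)]$ is nondecreasing with values in $[1,t^\alpha]$.

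For each design, take the supremum of the efficiency over $G$-subgroup weightings. We write $\mathcal E_B(G)$ and $\mathcal E_{T,\alpha}(G)$ for the infimum of this quantity under Assumptions 1 and 2, respectively. We define $\overline{\mathcal E}_B(G)$ and $\overline{\mathcal E}_{T,\alpha}(G)$ in the same way for averaged weightings.

### 4.2. Efficiency of a Single Partition

**Theorem 1.** *For all $B,G\ge2$,*

$$\mathcal E_B(G)\le1-\frac{B-1}{B+1}\,G^{-2/(B-1)}\le\Big(1+\frac2{\log G}\Big)\big(1-G^{-2/B}\big).\tag{5}$$

*For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, whenever $B\ge2$ and $G\ge B^{C_\eta}$,*

$$\mathcal E_B(G)\ge(1-\eta)\big(1-G^{-2/B}\big).\tag{6}$$

Thus, as $B\to\infty$, guaranteeing a fixed efficiency $r\in(0,1)$ takes $(1-r)^{-(1+o(1))B/2}$ subgroups. Some lower bound on $G$ is needed in (6), because the worst-case efficiency is zero when $G<B$ (Theorem 3).

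The proof uses two identities. If $p$ has the Dirichlet$(\frac12,\dots,\frac12)$ distribution, then $1/D(a,p)$ has the same Beta law for every $a$. No choice of weights is better than any other, and a union bound gives (5). In the other direction, for each $n$ we construct a random $a$ such that the $n$th moment of $1/D(a,p)$ equals the corresponding Beta moment for every $p$. A stopping argument in $n$ turns this into (6).

**Remark 2.** The upper bound does not need extremely small propensities. For $B\ge3$, a coordinate of the Dirichlet vector is below $\epsilon$ with probability at most $\sqrt{B\epsilon}$. Conditioning all coordinates to exceed $B^{-4}$ therefore multiplies the bound by at most $(1-B^{-1/2})^{-1}$.

**Theorem 2.** *There are positive constants $c,C$, depending only on $\alpha$, such that (a) and (b) hold for all large $T$.*

*(a) For every $G\ge1$,*

$$\frac1{2(G+1)}\le T^{\alpha/(G+\alpha)}\,\mathcal E_{T,\alpha}(G)\le C\log^3T.$$

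*(b) For $(\log T)^C\le G\le T$,*

$$c\,\frac{\log G}{\log T}\le\mathcal E_{T,\alpha}(G)\le C\,\frac{\log G}{\log T}.$$

*The upper bound holds for every $G\ge2$.*

*(c) As $T\to\infty$, $\mathcal E_{T,\alpha}(G_T)\to1$ if and only if $\log G_T/\log T\to\infty$.*

Part (a) supports the use of subgroups. Non-contextual weighting can lose a factor of about $T^{\alpha/(1+\alpha)}$, and each additional subgroup recovers a power of $T$. Part (b) shows that these gains slow down sharply. The problem then behaves like an unrestricted one with order $\log T$ batches, one for each doubling of time.

### 4.3. Efficiency of Averaged Partitions

Define

$$\varphi(\beta)=\frac1{\beta^2\,(2e^{1/\beta-1}-1)}\quad\text{for }0<\beta\le1,\qquad\varphi(\beta)=1\quad\text{for }\beta\ge1.$$

Since $2e^d-1>(1+d)^2$ for $d>0$, we have $\varphi(\beta)<1$ whenever $\beta<1$.

**Theorem 3.** *(a) $\overline{\mathcal E}_B(G)$ equals $0$ for $G<B$ and $1$ for $G\ge B$.*

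*(b) If $G_T/(\alpha\log T)\to\beta\in(0,\infty)$, then*

$$\overline{\mathcal E}_{T,\alpha}(G_T)\to\varphi(\beta).$$

*Moreover, fix $\rho\in(0,1]$ with $\rho<\beta$, and let $M/\log T\to\infty$. The output of Algorithm 1 satisfies $\mathbb E[V(a)]/V^*\le1/\varphi(\rho)+o(1)$, uniformly over designs obeying Assumption 2.*

**Remark 3.** At $G\sim\alpha\log T$, a single partition has worst-case efficiency $O(\log\log T/\log T)$, while an average has efficiency tending to one. The required number of partitions is also nearly optimal. An average of $M$ weightings takes at most $G^M$ values, so by Theorem 2(b) a nonvanishing efficiency needs $M\ge c'\log T/\log\log T$ for some $c'>0$.

## 5. Numerical Illustrations

The following numbers are evaluations of the formulas above.

**Batched designs.** With ten batches, (5) shows that guaranteeing 90% efficiency takes more than 12,000 subgroups. With forty batches, there is a design on which every partition into 100 subgroups has efficiency below 25%. On that design, 90% efficiency takes more than $10^{19}$ subgroups.

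**Averaged partitions.** The limit in Theorem 3(b) rises quickly, and half of the threshold already gives 90% efficiency.

| $G/(\alpha\log T)$ | 1/4 | 1/3 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| Limiting efficiency | 0.41 | 0.65 | 0.90 | 0.99 | 1 |

## 6. Conclusion

A few subgroups can improve on non-contextual weighting by powers of the sample size. In the worst case, however, one partition cannot approach fully contextual weighting unless it has more subgroups than there are observations. Averaging partitions removes this obstacle with logarithmically many subgroups in each.

Several questions remain open. We have not identified the leading constant in Theorem 2(b). Our constructions use known variance paths, and we make no claim about the cost of estimating those paths or about normality after doing so. Finally, a particular agent may generate a much smaller family of paths than our worst cases, and (2) provides a way to study it.

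## Appendix

We use two classical facts (Feller 1971).

**Proposition 2.** *(i) If $Z$ is standard normal, then $\mathbb E e^{-s/Z^2}=e^{-\sqrt{2s}}$ for $s\ge0$.*

*(ii) Consider a stationary renewal process whose gaps $A$ have mean $1/\rho$. The distance from a fixed point back to the last renewal has density $d\mapsto\rho\,\mathbb P(A>d)$. The number of renewals in an interval of length $\ell$, divided by $\ell$, tends to $\rho$ in probability as $\ell\to\infty$.*

Under Assumption 1, Proposition 1 allows us to replace $a$ and $p$ by their batch totals. Every positive probability vector $p$ on the batches is possible: take $u_t=p_b/n_b$ in batch $b$, where $n_b$ is its size.

Throughout, $\xi$ has the Beta$(\frac12,\frac{B-1}2)$ distribution, with moments

$$\theta_n=\mathbb E\xi^n=\prod_{i=0}^{n-1}\frac{1+2i}{B+2i}\ge B^{-n}.$$

### A: Upper Bound for Batched Designs

**Lemma 1.** *Let $Z$ be standard normal in $\mathbb R^B$ and $p_b=Z_b^2/\|Z\|^2$. For every probability vector $a$, the variable $(\sum_ba_b^2/Z_b^2)^{-1}$ is $\chi_1^2$, and $1/D(a,p)$ has the law of $\xi$.*

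*Proof.* By Proposition 2(i), the Laplace transform of $\sum_ba_b^2/Z_b^2$ is $\prod_be^{-a_b\sqrt{2s}}=e^{-\sqrt{2s}}$. This proves the first claim.

The $\chi_1^2$ variable equals $\|Z\|^2/D(a,p)$, and $\|Z\|^2$ is independent of $p$. Hence the $n$th moment of $1/D(a,p)$ is the ratio of the $n$th moments of $\chi_1^2$ and $\chi_B^2$, which is $\theta_n$. Moments determine a law on $[0,1]$. ∎

*Proof of (5).* Let $\widetilde P$ be the law of $p$ in Lemma 1, and put $k=(B-1)/2$. The variable $\xi$ is stochastically smaller than a Beta$(1,k)$ variable, so $\mathbb P(\xi>r)\le(1-r)^k$. By (3) and a union bound, every $G$-subgroup weighting has efficiency at most

$$\int_0^1\min\{1,G(1-r)^k\}\,dr=1-\frac k{k+1}G^{-1/k}.$$

This is the first inequality. For the second, let $z=2(\log G)/B$. Then

$$\frac k{k+1}G^{-1/k}=e^{-z}\Big(1-\frac2{B+1}\Big)e^{-z/(B-1)}\ge e^{-z}\Big(1-\frac{2+2z}B\Big)=e^{-z}\Big(1-\frac{z+z^2}{\log G}\Big).$$

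It remains to use $z+z^2\le2(e^z-1)$. ∎

### B: Lower Bound for Batched Designs

For $n\ge1$, define a law $\nu_n$ on weight vectors in two steps. First draw nonnegative integers $k_1,\dots,k_B$ with sum $n$, with probability $L_n^{-1}\prod_b\binom{2k_b}{k_b}$. Then draw $a$ from the Dirichlet$(2k_1,\dots,2k_B)$ distribution, setting $a_b=0$ when $k_b=0$. The normalizing constant $L_n$ is the coefficient of $z^n$ in $(1-4z)^{-B/2}$, so $L_n=\binom{2n}n/\theta_n$.

Now fix any probability vector $p$. Let $J_1,J_2,\dots$ be iid from $p$, and let $E_1,E_2,\dots$ be standard exponentials, all independent. Put

$$\gamma_{b,n}=\sum_{i\le n}E_i\mathbf 1[J_i=b],\qquad\Sigma_n=\sum_{i\le n}E_i.$$

Let $A_n$ be the probability vector proportional to $(\sqrt{p_b\gamma_{b,n}})_b$. Its efficiency is

$$R_n:=\frac1{D(A_n,p)}=\frac{\big(\sum_b\sqrt{p_b\gamma_{b,n}}\big)^2}{\Sigma_n}.\tag{7}$$

**Lemma 2 (Change of measure).** *For every $p$, the law of $A_n$ has density $a\mapsto D(a,p)^{-n}/\theta_n$ with respect to $\nu_n$.*

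*Proof.* We compare the joint laws of $(k,a)$, where in the second construction $k_b$ counts the indices $i\le n$ with $J_i=b$. If $k_b>0=p_b$ for some $b$, then both the second law and the claimed density vanish.

Otherwise, take densities on the face of the simplex indexed by $\{b:k_b>0\}$, and let all products run over this set. Write

$$\Pi=\prod_b\frac{2a_b^{2k_b-1}}{k_b!\,(k_b-1)!}.$$

Since $\binom{2j}j/(2j-1)!=2/(j!(j-1)!)$, the joint density in the first construction is $(2n-1)!\,\Pi/L_n$.

In the second construction, $k$ has probability $n!\prod_bp_b^{k_b}/k_b!$. Given $k$, the variables $y_b=\sqrt{p_b\gamma_{b,n}}$ are independent, with densities

$$\frac{2y_b^{2k_b-1}e^{-y_b^2/p_b}}{p_b^{k_b}(k_b-1)!}.$$

Substitute $y=sa$ and integrate out $s$. The joint density is

$$n!\,\Pi\int_0^\infty s^{2n-1}e^{-s^2D(a,p)}\,ds=\frac{n!\,(n-1)!}2\,\Pi\,D(a,p)^{-n}.$$

The ratio of the two densities is $D(a,p)^{-n}L_n/\binom{2n}n$, which does not depend on $k$. ∎

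**Lemma 3 (Universal random weights).** *For every $\eta\in(0,1)$ there is $C_\eta$ with the following property. If $B\ge2$ and $G\ge B^{C_\eta}$, there are random probability vectors $a_1,\dots,a_G$ such that, for every $p$,*

$$\mathbb E\min_gD(a_g,p)\le\frac1{(1-\eta)(1-G^{-2/B})}.$$

*Proof.* Put $\epsilon=\eta/3$ and

$$r^*=1-G^{-2/B},\qquad r=(1-2\epsilon)r^*,\qquad r'=(1-\epsilon)r^*.$$

Let $B$ of the vectors be the vertices of the simplex. These ensure $\min_gD(a_g,p)\le1/\max_bp_b\le B$. We may therefore assume that $\max_bp_b<r$.

The density of $\xi$ at $z$ is at least $(1-z)^{(B-3)/2}/\pi$. The weighted AM–GM inequality gives $1-r'\ge G^{-2(1-\epsilon)/B}$. Consequently,

$$\mathbb P(\xi\ge r')\ge\frac{(1-r')^{B/2}}{2B}\ge\delta:=\frac{G^{-(1-\epsilon)}}{2B},\qquad\text{and so}\qquad\theta_n\ge\delta\,(r')^n.\tag{8}$$

Since $E_n/\Sigma_n\to0$ almost surely, there is $n_0\ge1$, depending only on $\epsilon$, such that with probability at least $3/4$,

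$$\big(1+\sqrt{E_n/\Sigma_n}\big)^2\le r'/r\quad\text{for all }n>n_0.\tag{9}$$

Let $N$ be the first $n\ge n_0$ with $R_n\ge r$, and let $n_1=n_0+\lceil\epsilon^{-1}\log(4/\delta)\rceil$. Using Lemma 2, (8) and $r/r'\le e^{-\epsilon}$, we get

$$\mathbb P(N>n_1)\le\mathbb P(R_{n_1}<r)\le r^{n_1}/\theta_{n_1}\le1/4.$$

Thus, with probability at least $1/2$, both (9) and $N\le n_1$ hold. On this event there are two cases.

- If $N=n_0$, then $\theta_NR_N^{-N}\ge B^{-n_0}$, because $R_N\le1$.
- If $N>n_0$, then $R_{N-1}<r$. Subadditivity of the square root in (7) gives
$$\sqrt{R_N}\le\sqrt{R_{N-1}}+\sqrt{p_{J_N}E_N/\Sigma_N}\le\sqrt r\,\big(1+\sqrt{E_N/\Sigma_N}\big)\le\sqrt{r'}.$$
Hence $\theta_NR_N^{-N}\ge\delta$ by (8).

Applying Lemma 2 again,

$$\sum_{n=1}^{n_1}\nu_n\{a:D(a,p)\le1/r\}=\sum_{n=1}^{n_1}\theta_n\,\mathbb E\big[R_n^{-n};R_n\ge r\big]\ge\mathbb E\big[\theta_NR_N^{-N};N\le n_1\big]\ge\tfrac12\min\{B^{-n_0},\delta\}.$$

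Draw the remaining $G-B$ vectors independently from $n_1^{-1}\sum_{n\le n_1}\nu_n$, a law that does not depend on $p$. Note that $n_1=O_\epsilon(\log G)$. If $C_\eta$ is large enough, then $B^{-n_0}\ge\delta$ and $G-B\ge G/2$, and the probability that no draw has $D\le1/r$ is at most

$$\exp\Big(-\frac{G^\epsilon}{8Bn_1}\Big)\le\frac\epsilon B.$$

Therefore $\mathbb E\min_gD(a_g,p)\le1/r+\epsilon\le(1+\epsilon)/r\le1/((1-3\epsilon)r^*)$. ∎

Integrating Lemma 3 against $\widetilde P$ shows that some realization of $a_1,\dots,a_G$ attains the same bound on average over contexts. By Proposition 1, this proves (6) and completes the proof of Theorem 1.

### C: Single Partitions under Deteriorating Overlap

*Lower bound in Theorem 2(a).* Let $R=T^{\alpha/(G+\alpha)}$ and $n_i=\lceil TR^{-i}\rceil$ for $0\le i\le G$. Use the weight vectors $U_{n_1},\dots,U_{n_G}$.

Fix a context and put $m_i=n_iu_{n_i}$. Monotonicity gives $D(U_{n_i},p)\le S/m_i$. The identity $TR^{-G}=R(T/R)^{1-\alpha}$ and the floor on $u$ give $n_G\le2Rm_1$. Hence

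$$S\le n_G+\sum_{i=1}^Gn_{i-1}u_{n_i}\le2R(G+1)\max_{i\ge1}m_i.$$

Every context thus has a weight vector with $D\le2R(G+1)$.

*Upper bound in Theorem 2(a).* Let $J=\lfloor\log_2T\rfloor+1$. Under $\widetilde P$, let $\tau$ be uniform on $\{1,2,4,\dots,2^J\}$. Set $u_t=1$ for $t<\tau$ and $u_t=t^{-\alpha}$ otherwise, so that $S\ge\tau/2$.

Each $a_g$ puts mass at least $1/J$ on some dyadic block $[t_g,2t_g)$. Order the vectors so that $t_1\le\dots\le t_G$. The total precision of this block is at most $t_g$, and at most $t_g^{1-\alpha}$ if $t_g\ge\tau$.

Put $R'=2J^2\max_\tau\min_gD(a_g,p)\ge1$. By merging, for each $\tau$ there is a $g$ such that either

$$t_g<\tau\le R't_g\qquad\text{or}\qquad\tau\le\min\{t_g,\,R't_g^{1-\alpha}\}.$$

Taking $\tau=2^J>T$ gives $T\le R't_G$. Taking $\tau=t_i$ gives $t_i\le R't_{i-1}$ or $t_i\le R't_G^{1-\alpha}$, and only the second alternative is possible for $i=1$. By induction, $t_G\le(R')^Gt_G^{1-\alpha}$.

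It follows that $T^\alpha\le(R')^{G+\alpha}$, that is, $R'\ge R$. Thus $\widetilde{\mathbb E}\min_gD\ge R/(2J^2(J+1))$.

*Lower bounds in Theorem 2(b) and (c).* Fix $z\in(1,2]$. Group the integers $\tau\le T$ by the value of $\lfloor\log_z\tau\rfloor$. This gives $B\le1+\log_zT$ nonempty groups, whose smallest elements we call $\tau_1,\dots,\tau_B$.

By (4), $p$ is a mixture of the $U_\tau$. Let $q_j$ be the mixing mass of group $j$. Then $p\ge z^{-1}\sum_jq_jU_{\tau_j}$ coordinatewise. For any probability vector $b$, Cauchy–Schwarz at each time step gives

$$D\Big(\sum_jb_jU_{\tau_j},\,p\Big)\le z\,D(b,q).$$

Lemma 3 now shows that, for $G\ge B^{C_\eta}$,

$$\mathcal E_{T,\alpha}(G)\ge\frac{1-\eta}z\big(1-G^{-2/(1+\log_zT)}\big).$$

Taking $z=2$ and $\eta=1/2$ proves the lower bound in (b). If $\log G_T/\log T\to\infty$, let $T\to\infty$ and then $z\downarrow1$ and $\eta\downarrow0$. This proves sufficiency in (c).

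*Embedding batches in a monotone path.* The remaining two bounds use one construction. Let $\tau=\lceil T^{1-\alpha/2}\rceil$ and $n=\lfloor\log_2(T/\tau)\rfloor$, so that $n$ is of order $\log T$. Suppose that $m_1,\dots,m_n$ satisfy

$$T^{-\alpha/2}\le m_j\le1,\qquad m_{j+1}\le2m_j.\tag{10}$$

Define

$$u_t=\begin{cases}1,&t\le\tau,\\ m_j2^{1-j},&t\in I_j:=(2^{j-1}\tau,2^j\tau],\\ t^{-\alpha},&t>2^n\tau.\end{cases}$$

On $I_j$ we have $u_t\ge m_j\tau/t\ge T^{1-\alpha}/t\ge t^{-\alpha}$. Together with (10), this verifies Assumption 2.

Block $I_j$ has total precision $\tau m_j$. All other times together have total precision $\tau m_0$, where $m_0\in[1,2]$. Let $\Sigma=\sum_{j=0}^nm_j$. If $b=(b_0,\dots,b_n)$ collects the corresponding totals of $a$, merging gives

$$D(a,p)\ge D(b,m/\Sigma).\tag{11}$$

*Upper bound in Theorem 2(b).* Take independent standard normals $Z_0,\dots,Z_n$, and set

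$$m_j=\min\Big\{1,\ \min_{1\le i\le j}2^{j-i}Z_i^2\Big\},\qquad1\le j\le n.$$

Then $m_{j+1}\le2m_j$ and $m_j\le Z_j^2$. Also,

$$\mathbb Em_j\ge c_0:=\prod_{k\ge0}\mathbb P(Z_0^2\ge2^{-k})>0.$$

Since $m_j\le1$, the event $\sum_{j\ge1}m_j\ge c_0n/2$ has probability at least $c_0/2$. The lower bound in (10) fails with probability at most $nT^{-\alpha/4}=o(1)$.

Let $\mathcal A$ be the event that $\sum_{j\ge1}m_j\ge c_0n/2$, that (10) holds, and that $Z_0^2\ge2$. For large $T$ it has probability at least an absolute constant $c_1>0$. Let $\widetilde P$ be the law of the path given $\mathcal A$.

On $\mathcal A$ we have $m_j\le Z_j^2$ for all $j\ge0$. Hence (11) yields

$$\frac1{D(a,p)}\le\frac2{c_0n}\Big(\sum_{j=0}^nb_j^2/Z_j^2\Big)^{-1}.$$

By Lemma 1, the last factor is unconditionally $\chi_1^2$. Since $\mathbb Ee^{\chi_1^2/4}=\sqrt2$, the maximum of any $G$ such variables has mean at most $4\log(2G)$. By (3), the efficiency is at most $8\log(2G)/(c_0c_1n)$.

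*Necessity in Theorem 2(c).* Suppose that $G_T\le T^A$ along a subsequence. Under $\widetilde P$, let $m_1,\dots,m_n$ be independent and uniform on $[1/2,1]$. Then (10) holds for large $T$, and $\Sigma\le3n$. By (11),

$$D(a,p)-1\ge\frac1{3n}\sum_{j=1}^n(\Sigma b_j-m_j)^2.$$

Thus $D(a,p)\le1+\delta$ places $(m_1,\dots,m_n)$ within distance $\sqrt{3n\delta}$ of a line determined by $a$.

The cube has volume $2^{-n}$ and diameter at most $\sqrt n$. A $k$-dimensional ball of radius $s$ has volume at most $(2\pi es^2/k)^{k/2}$. The event therefore has probability at most $(C'\delta)^{(n-1)/2}$, for an absolute constant $C'$.

Choose $\delta>0$, depending only on $A$ and $\alpha$, so that this probability is at most $1/(2T^A)$ for large $T$. A union bound gives $\widetilde{\mathbb E}\min_gD\ge1+\delta/2$. This completes the proof of Theorem 2. ∎

### D: Averaged Partitions

Both impossibility results use the following consequence of nonnegativity. If $a$ averages $M$ weightings, the $i$th of which has values $a^{(i)}_1,\dots,a^{(i)}_G$, then for every $x$,

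$$a_t(x)\le c_t:=\frac1M\sum_{i,g}a^{(i)}_{g,t},\qquad\text{and}\qquad\sum_tc_t=G.\tag{12}$$

*Proof of Theorem 3(a).* Suppose that $G\ge B$. In each partition, assign $x$ to a uniformly random quantile $b$ of $p(x)$, and put all weight on batch $b$. The average of $M$ independent copies has $\mathbb ED(a(x),p(x))=1+(B-1)/M$, which tends to one.

Suppose that $G<B$. Take $B$ equally likely contexts under $\widetilde P$, with context $b$ having $p_b=1-\epsilon$. By (12), some context $b$ receives weight at most $1-1/B$ on batch $b$. For this context $D\ge1/(B^2\epsilon)$. Let $\epsilon\downarrow0$. ∎

*Upper bound in Theorem 3(b).* Only $\beta<1$ needs proof. Put $d_0=1/\beta-1$ and $\kappa=\beta e^{d_0}$, so that $1/\varphi(\beta)=2\beta\kappa-\beta^2$.

Under $\widetilde P$, let $\log\tau$ be uniform between $\log(T^{1-\alpha}\log T)$ and $\log T$. This interval has length $L\sim\alpha\log T$. Set

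$$(u_t,\ell_t)=\begin{cases}\big(1,\ \min\{\kappa,\beta\tau/t\}\big),&t\le\tau,\\ \big(t^{-\alpha},\ \kappa\big),&t>\tau.\end{cases}$$

Since $S\ge\tau-1$, we have $D(a,p)\ge(1-o(1))\sum_ta_t^2\tau/u_t$. The inequality $a_t^2\tau/u_t\ge2\ell_ta_t-\ell_t^2u_t/\tau$ and (12) give

$$\sum_t\frac{a_t^2\tau}{u_t}\ge2\kappa-2\sum_t(\kappa-\ell_t)c_t-\frac1\tau\sum_t\ell_t^2u_t.\tag{13}$$

Comparing sums with integrals, uniformly in $\tau$,

$$\frac1\tau\sum_t\ell_t^2u_t\le\int_0^1\min\{\kappa,\beta/y\}^2\,dy+\frac{\kappa^2T^{1-\alpha}}{(1-\alpha)\tau}=2\beta\kappa-\beta^2+o(1).$$

For each fixed $t$, the substitution $s=\log(\tau/t)$ gives

$$\widetilde{\mathbb E}(\kappa-\ell_t)\le\frac1L\int_0^{d_0}(\kappa-\beta e^s)\,ds=\frac{\kappa d_0-\kappa+\beta}L.$$

Take expectations in (13), and use $G_T/L\to\beta$ and $\beta d_0=1-\beta$. Uniformly over averaged weightings,

$$\widetilde{\mathbb E}D\ge2\kappa-2\beta(\kappa d_0-\kappa+\beta)-(2\beta\kappa-\beta^2)-o(1)=\frac1{\varphi(\beta)}-o(1).$$

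*Analysis of Algorithm 1.* Now put $d_0=1/\rho-1$. Step 2 leaves at most $G$ possible labels, all in $[1,\log T]$. Since $\log(T/\tau_0)\sim\alpha\log T$ and $\rho<\beta$, Proposition 2(ii) shows that the acceptance probability $\zeta_T$ in Step 2 tends to one.

Fix a context $x$. The terms of (4) with $\tau\le\tau_0$ have total mass at most $\tau_0$, while $S\ge T^{1-\alpha}$. Hence

$$p\ge(1-1/\log T)\,p',\qquad p':=\sum_\tau\lambda_\tau U_\tau.$$

The vector $p'$ is the image, under $y\mapsto\lceil e^y\rceil$, of the density

$$q(y)=\sum_\tau\lambda_\tau e^{-(\log\tau-y)}\mathbf 1[y\le\log\tau].$$

In the $i$th partition, the weights of $x$ are the image of the density $b_i=h^{-1}\mathbf 1_{[s-h,s]}$. Write $\bar b=\mathbb Eb_i$. Merging, independence, and the identity $b_i^2=b_i/h$ give

$$\mathbb ED(a(x),p')\le\mathbb E\int\frac{(M^{-1}\sum_ib_i)^2}q\le\int\frac{\bar b^2}q+\frac1{hM}\int_0^{\log T}\frac{\bar b}q.\tag{14}$$

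Without redrawing, and given $\tau(x)=\tau$, the distance $\log\tau-s$ has density

$$f(d)=\rho\min\{1,e^{d_0-d}\}\,\mathbf 1[d\ge0].$$

Adding an independent uniform variable on $[0,h]$ produces a density bounded by $e^hf$. Redrawing multiplies this bound by at most $1/\zeta_T$. Writing $K_T=e^h/\zeta_T\to1$, we obtain

$$\bar b(y)\le K_T\sum_\tau\lambda_\tau f(\log\tau-y).$$

By Cauchy–Schwarz over $\tau$, the first term on the right of (14) is at most

$$K_T^2\int_0^\infty f(s)^2e^s\,ds=K_T^2\,\rho^2(2e^{d_0}-1)=\frac{K_T^2}{\varphi(\rho)}.$$

Also $f(d)\le e^{d_0-d}$, so $\bar b\le K_Te^{d_0}q$. The second term is therefore at most $K_Te^{d_0}\sqrt{(\log T)/M}=o(1)$.

These bounds are uniform over contexts and designs. By (2), $\mathbb E[V(a)]/V^*\le1/\varphi(\rho)+o(1)$, and for each design some realization does at least as well. Letting $\rho\uparrow\min\{\beta,1\}$ completes the proof of Theorem 3. ∎

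## References

Agarwal A, Basu S, Schnabel T, Joachims T (2017) Effective evaluation using logged bandit feedback from multiple loggers. *Proceedings of KDD*.

Birgé L (1987) On the risk of histograms for estimating decreasing densities. *Annals of Statistics* 15(3):1013–1022.

Cochran WG (1968) The effectiveness of adjustment by subclassification in removing bias in observational studies. *Biometrics* 24(2):295–313.

Cubitt TS, Leung D, Matthews W, Winter A (2011) Zero-error channel capacity and simulation assisted by non-local correlations. *IEEE Transactions on Information Theory* 57(8):5509–5523.

Feller W (1971) *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley).

Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S (2021) Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences* 118(15).

Huh JS, Seo J (2026) Variational approach to optimal IPS estimator for multi-logger off-policy evaluation. *arXiv preprint arXiv:2611.11712*.

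Kallus N, Saito Y, Uehara M (2021) Optimal off-policy evaluation from multiple logging policies. *Proceedings of ICML*.

Kartowsky A, Tal I (2019) Greedy-merge degrading has optimal power-law. *IEEE Transactions on Information Theory* 65(2):917–934.

Krichevsky R, Trofimov V (1981) The performance of universal encoding. *IEEE Transactions on Information Theory* 27(2):199–207.

Lee K, Zou Y, Kosorok MR (2026) What a data release must preserve for off-policy evaluation. *arXiv preprint arXiv:2610.15283*.

Pillai NS, Meng XL (2016) An unexpected encounter with Cauchy and Lévy. *Annals of Statistics* 44(5):2089–2097.

RISCB. *Retrospective Inference for Stochastic Contextual Bandits*. Manuscript.

Shannon CE (1959) Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record* 7(4):142–163.

Veach E, Guibas LJ (1995) Optimally combining sampling techniques for Monte Carlo rendering. *Proceedings of SIGGRAPH*.

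Wilson DB (2000) Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). *Fields Institute Communications* 26.

Zhan R, Hadad V, Hirshberg DA, Athey S (2021) Off-policy evaluation via adaptive weighting with data from contextual bandits. *Proceedings of KDD*; *arXiv:2106.02029*.
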